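\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cW}{\mathcal W}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\ns}[1]{\|#1\|_*}
\allowdisplaybreaks

\begin{document}
\title{\bf Exact Rates of Error Feedback in Federated Non-Convex Optimization: Sharp Thresholds for Stale Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Federated learning (FL) systems often compress client updates with biased operators and correct the bias by error feedback. Li and Li analyzed this scheme, Fed-EF, on non-convex problems. When $m$ of $n$ clients take part in each round, their $T^{-1/2}$ rate is slower than that of uncompressed FL by a factor $\sqrt{n/m}$, which they attribute to stale errors. We remove this factor, together with their compression discrepancy assumption, for both the SGD and the AMSGrad variant. The algorithm is unchanged.

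\vspace{0.1in}
\noindent We then determine the worst-case rate of Fed-EF-SGD up to constants and find a sharp threshold in the relative compression error $q$. Under the original assumptions, Fed-EF has exactly the uncompressed rate if $q^2<3/4$, however small $m/n$ is. If $q^2>3/4$, the $1/T$ term is multiplied by $n/m$, and this is unavoidable. Without the discrepancy assumption, the threshold moves to $q^2=1/2$ and a $T^{-2/3}$ term appears, for which we also prove a matching lower bound.

\vspace{0.1in}
\noindent Together, these results identify when stale errors slow down error feedback, and by how much.
\end{abstract}

\section{Introduction}

In federated learning, a server and $n\ge2$ clients look for a stationary point of
\begin{equation}
f(\theta)=\frac1n\sum_{i=1}^n f_i(\theta),\qquad\theta\in\mathbb R^d,
\end{equation}
where the non-convex loss $f_i$ is available only to client $i$, through stochastic gradients. Three features of this setting matter here.
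\begin{itemize}
\item \textbf{Communication cost:} clients take $K$ local steps per round and compress what they upload.
\item \textbf{Data heterogeneity:} local gradients differ from the global one, so compression errors persist even at a stationary point.
\item \textbf{Partial participation:} only $m$ randomly chosen clients are active in a round.
\end{itemize}

\noindent\textbf{Error feedback with stale errors.} Under error feedback (EF), a client stores the part of its update that the compressor dropped and adds it to its next message. With partial participation, that message is sent about $n/m$ rounds later. \citet[Theorem~4]{li} bounded the average squared gradient norm of the resulting method, Fed-EF, over $T$ rounds by
\begin{equation}\label{eq:old}
\mathcal O\Big(\sqrt{\frac nm}\Big(\frac{F+\sigma^2}{\sqrt{TKm}}+\frac{\sqrt K\sigma_g^2}{\sqrt{Tm}}\Big)\Big).
\end{equation}
Here $F$ is the initial optimality gap, and $\sigma^2,\sigma_g^2$ are the local and global variances. Their analysis also assumes that the \emph{average} of the compressed messages has small relative error. The factor $\sqrt{n/m}$ has since been treated as a drawback of standard EF \citep{scafcom}, and a slow-down of the leading term also appears in the recent analysis of \citet{sapef}.

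\vspace{0.1in}
\noindent\textbf{Our contributions.} We answer two questions: \textit{(i) Is the slow-down in \eqref{eq:old} real? (ii) What is the exact cost of stale errors?}
\begin{itemize}
\item For every contractive compressor, both variants of Fed-EF have the leading term of uncompressed FL. No assumption on averaged messages is needed (Theorems~\ref{th:sgd} and~\ref{th:ams}).
\item Below a threshold on the compression error $q$, Fed-EF-SGD admits learning rates that do not depend on $n/m$ (Theorem~\ref{th:light}). Above it, the effective learning rate must be proportional to $m/n$ or smaller, even for identical clients with exact gradients (Theorem~\ref{th:lower}). The threshold is $q^2=3/4$ under the assumptions of \citet{li}, and $q^2=1/2$ for general contractive compressors.
\item On both sides of both thresholds, our upper and lower bounds match in every term. This is our main result, Theorem~\ref{th:exact}.
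\end{itemize}

\section{Background and Related Work}

\noindent\textbf{Error feedback.} EF goes back to \citet{seide}. Its analysis by virtual iterates is due to \citet{stich18} and \citet{karimireddy}, and \citet{basu} added local steps. The separate treatment of noise and gradient in the error recursion is from \citet{stichk} and \citet{stich20}. The latter paper covers heterogeneous non-convex problems with $m=n$ and $K=1$, and Theorem~\ref{th:sgd} recovers its rate in that case. Our proof of Theorem~\ref{th:sgd} applies these ideas to the virtual sequence of \citet{li}. The threshold results need different arguments.

\vspace{0.1in}
\noindent\textbf{Partial participation.} Uncompressed FL with client sampling is analyzed by \citet{yang} and \citet{fedvarp}, and a compressed adaptive method by \citet{wang}. EF21 \citep{ef21,bells} and SCAFCOM \citep{scafcom} replace the error accumulator by gradient estimates. SCAFCOM avoids the factor $\sqrt{n/m}$ in this way and needs no bound on heterogeneity. \citet{sapef} study a family of methods containing Fed-EF without the discrepancy assumption. For plain EF their residual recursion requires $q^2<1/2$, even under full participation, and their optimization term still carries a factor $n/m$.

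\vspace{0.1in}
\noindent\textbf{Tight analyses.} \citet{neolithic} give lower bounds for a broad class of compressed methods. \citet{berg} find tight linear rates for EF and EF21 on strongly convex problems, and show that adversarial compression can make EF cycle on heterogeneous quadratics. Both works assume full participation. Our oscillating example is a relative of those cycles. Our proof of Theorem~\ref{th:light} uses the idea of passivity from control theory \citep{desoer}; see \citet{lessard} for quadratic constraints of this kind in optimization. We are not aware of earlier results on either participation threshold.

\section{Fed-EF under Partial Participation}

\subsection{Biased Compression Operators}

\begin{definition}[$q$-deviate compressor]\label{def:c}
Let $0\le q<1$. A map $\cC:\mathbb R^d\to\mathbb R^d$, which may use fresh randomness at each call, is $q$-deviate if $\E\|\cC(x)-x\|^2\le q^2\|x\|^2$ for all $x$.
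\end{definition}

For example, TopK keeps the largest fraction $k$ of the coordinates and has $q^2=1-k$.

\subsection{Fed-EF Algorithm}

Algorithm~\ref{alg} is the method of \citet{li}, with the sign of $\Delta_{t,i}$ chosen so that the server descends. The AMSGrad operations \citep{reddi} act coordinatewise, with $\beta_1,\beta_2\in[0,1)$ and $\epsilon>0$.

\begin{algorithm}[h]
\caption{Fed-EF}\label{alg}
\begin{algorithmic}[1]
\State Start from $\theta_1$, with $e_{1,i}=0$ for all $i$ and $\mathbf m_0=v_0=\hat v_0=0$
\For{$t=1,\dots,T$}
\State Draw a uniformly random set $\cM_t\subseteq[n]$ of size $m$, independently of all else
\For{$i\in\cM_t$ in parallel}
\State From $\theta^{(1)}_{t,i}=\theta_t$, run $\theta^{(k+1)}_{t,i}=\theta^{(k)}_{t,i}-\eta_l g^{(k)}_{t,i}$ for $k=1,\dots,K$
\State Set $\Delta_{t,i}=\theta_t-\theta^{(K+1)}_{t,i}$ and upload $\widetilde\Delta_{t,i}=\cC(\Delta_{t,i}+e_{t,i})$
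\State $e_{t+1,i}=e_{t,i}+\Delta_{t,i}-\widetilde\Delta_{t,i}$
\EndFor
\State Keep $e_{t+1,i}=e_{t,i}$ for $i\notin\cM_t$, and let $\widetilde\Delta_t=\frac1m\sum_{i\in\cM_t}\widetilde\Delta_{t,i}$
\State \textbf{Fed-EF-SGD:} $\theta_{t+1}=\theta_t-\eta\widetilde\Delta_t$
\State \textbf{Fed-EF-AMS:} $\mathbf m_t=\beta_1\mathbf m_{t-1}+(1-\beta_1)\widetilde\Delta_t$, \ $v_t=\beta_2v_{t-1}+(1-\beta_2)\widetilde\Delta_t^2$,
\State \hspace{1.05in} $\hat v_t=\max(v_t,\hat v_{t-1})$, \ $\theta_{t+1}=\theta_t-\eta\,\mathbf m_t/\sqrt{\hat v_t+\epsilon}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

\begin{assumption}[Smoothness]\label{a1}
Each $\nabla f_i$ is $L$-Lipschitz, and $f(\theta_1)-\inf f\le F$, where $L,F>0$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{a2}
Given the past, $g^{(k)}_{t,i}$ has mean $\nabla f_i(\theta^{(k)}_{t,i})$ and variance at most $\sigma^2$. Clients draw their samples independently. Moreover, $\frac1n\sum_i\|\nabla f_i(\theta_t)-\nabla f(\theta_t)\|^2\le\sigma_g^2$.
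\end{assumption}

These two assumptions and Definition~\ref{def:c} are in force throughout. The third assumption of \citet{li} is used only where stated.

\begin{assumption}[Compression discrepancy]\label{a3}
For every $t$, with $u_{t,i}=\Delta_{t,i}+e_{t,i}$,
\[
\E\Big\|\frac1n\sum_{i=1}^n\big(\cC(u_{t,i})-u_{t,i}\big)\Big\|^2\le q^2\,\E\Big\|\frac1n\sum_{i=1}^nu_{t,i}\Big\|^2 .
\]
\end{assumption}

As in their analysis, one $q$ bounds both compression constants, and for an inactive client $\Delta_{t,i}$ is the update it would have computed. A deterministic linear $q$-deviate map always satisfies Assumption~\ref{a3}.

We measure convergence by $\cG_T=\frac1T\sum_{t=1}^T\E\|\nabla f(\theta_t)\|^2$, and write
\begin{gather*}
\gamma=\eta\eta_lK,\qquad \ell=\eta_lKL,\qquad p=\frac mn,\qquad\rho=\frac{n-m}{n-1},\qquad\delta=1-q^2,\qquad\tau=\frac1{p\delta},\\
V=\frac1m\Big(\frac{\sigma^2}K+\rho\sigma_g^2\Big),\qquad\Gamma^2=\sigma_g^2+\frac{\delta\sigma^2}K,\qquad S=\sigma_g+\frac\sigma{\sqrt K}.
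\end{gather*}
Thus $\gamma$ is the effective learning rate, $V$ is the variance of an uncompressed round, and $\tau$ is the time scale on which stored errors are released. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants unless stated otherwise.

\subsection{Convergence of Fed-EF: No Slow-Down in the Leading Term}

\begin{Theorem}[Fed-EF-SGD]\label{th:sgd}
If $\ell\le1/6$ and $\gamma L\max\{1,q\tau\}\le1/20$, then
\[
\cG_T\le\frac{4F}{\gamma T}+4\gamma LV+20\ell^2S^2+72(\gamma Lq\tau)^2\,\Gamma^2 .
\]
Under Assumption~\ref{a3}, the same bound holds with $\Gamma^2$ replaced by $24pV/\delta$.
\end{Theorem}

For the adaptive variant we keep the bounded-gradient condition of \citet{li}.

\begin{Theorem}[Fed-EF-AMS]\label{th:ams}
Let $\cC$ be deterministic and $\|g^{(k)}_{t,i}\|\le G$. Put $H=4G/\delta$ and $\gamma'=\gamma/\sqrt\epsilon$. If $\ell\le1/6$ and $\gamma'L\le1/20$, then
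\[
\cG_T\lesssim\frac F{\gamma'T}+\gamma'LV+\ell^2S^2+(\gamma'LH)^2\Big(\frac nm+\frac1{1-\beta_1}\Big)^2+\frac{(\eta_lK)^4H^6}{\epsilon^2}.
\]
\end{Theorem}

Substituting the usual learning rates of uncompressed FL gives the following.

\begin{Corollary}[Specific learning rates]\label{cor}
Let $\eta_l=\Theta(\frac1{K\sqrt T})$ and $\eta=\Theta(\sqrt{Km})$, with $T$ large enough for the respective theorem to apply. Both variants satisfy
\[
\cG_T\le\mathcal O\Big(\frac{F+\sigma^2}{\sqrt{TKm}}+\frac{\sqrt K\rho\,\sigma_g^2}{\sqrt{Tm}}\Big)+\frac{C'}T .
\]
The constant in $\mathcal O$ depends only on $L$ (and $\epsilon$ for AMS), and $C'$ does not depend on $T$.
\end{Corollary}

\noindent\textbf{Discussion.} Compared with \eqref{eq:old}, the leading term has lost the factor $\sqrt{n/m}$ and all dependence on $q$. The gain is also visible at fixed learning rates. The compression term in Theorem~4 of \citet{li} has order $\gamma L\frac{q^2}{\delta^3}\frac nmV$. Under the same assumptions, ours has order $(\gamma L)^2\frac{q^2}{\delta^3}\frac nmV$.

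\subsection{Light Compression: Learning Rates Independent of Participation}

Theorem~\ref{th:sgd} requires $\gamma$ to shrink with $m/n$. Below a threshold on $q$, this requirement disappears.

\begin{Theorem}[Fed-EF-SGD, light compression]\label{th:light}
For every $\kappa>0$ there is $c_\kappa>0$ such that the following hold whenever $\gamma L\le c_\kappa$ and $\ell\le c_\kappa$. The hidden constants depend only on $\kappa$.
\begin{enumerate}
\item[(a)] If $q^2\le\frac12-\kappa$, then $\displaystyle\cG_T\lesssim\frac F{\gamma T}+\gamma LV+\ell^2S^2+q^2\Gamma^2\min\{1,\gamma L\tau\}^2$.
\item[(b)] If $q^2\le\frac34-\kappa$ and Assumption~\ref{a3} holds, then $\displaystyle\cG_T\lesssim\frac F{\gamma T}+\gamma LV+\ell^2S^2$.
\end{enumerate}
\end{Theorem}

\noindent\textbf{Where the thresholds come from.} For intuition, suppose a stored error $e$ and a new update $h$ are orthogonal and equally long. Definition~\ref{def:c} permits sending $e$ and keeping all of $h$ exactly when $q^2\ge1/2$. In that case a client can send outdated information indefinitely. For $q^2<1/2$, its messages must correlate with its current updates on average, whatever the age of the errors. Assumption~\ref{a3} constrains the mean error, in which errors of different ages partly cancel. This raises the threshold to $3/4$.

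\subsection{Lower Bounds and the Exact Rate}

Fix $n,m,K,q,L,F,\sigma,\sigma_g$ and $T$. For given learning rates, let $\cW_T$ be the supremum of $\cG_T$ for Fed-EF-SGD over all dimensions, losses, gradient oracles, initial points and compressors that satisfy our standing assumptions. Let $\cW_T^{\cA}\le\cW_T$ be the supremum over the instances that also satisfy Assumption~\ref{a3}.

\begin{Theorem}[Lower bounds]\label{th:lower}
Let $\ell\le1/6$, and let $C_0$ be a large enough absolute constant.
\begin{enumerate}
\item[(a)] $\cW_T^{\cA}\gtrsim\min\{LF,F/(\gamma T)\}$. If $\gamma L\ge3$, then $\cW_T^{\cA}\ge LF$.
\item[(b)] If $C_0/T\le\gamma L\le3$, then $\cW_T^{\cA}\gtrsim\gamma LV$.
\item[(c)] If $C_0/T\le\gamma L\le3$, and either $q^2\le1/2$ or $T\ge C_0\tau$, then $\cW_T\gtrsim q^2\Gamma^2\min\{1,\gamma L\tau\}^2$.
\item[(d)] For every $\kappa>0$ there is $C_\kappa$ such that, if $\gamma L\ge C_\kappa/\tau$ and $T\ge C_\kappa\tau\log(2\tau)$, then
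\[
\cW_T^{\cA}\ge LF\ \text{ when }q^2\ge\tfrac34+\kappa,\qquad\cW_T\ge LF\ \text{ when }q^2\ge\tfrac12+\kappa .
\]
\end{enumerate}
Each bound is witnessed by convex quadratic losses and one deterministic compressor, shared by all clients and rounds. In (d) the clients are identical and the gradients are exact.
\end{Theorem}

Let $\cR_T$ and $\cR_T^{\cA}$ be the infima of $\cW_T$ and $\cW_T^{\cA}$ over all $\eta>0$ and $0<\eta_l\le1/(6KL)$. This range contains all learning rates allowed in the theorems of \citet{li}.

\begin{Theorem}[Exact rate of Fed-EF-SGD]\label{th:exact}
We have
\[
\cR_T^{\cA}\asymp\min\Big\{LF,\ \sqrt{\frac{LFV}T}+\Lambda_T^{\cA}\Big\},\qquad
\cR_T\asymp\min\Big\{LF,\ \sqrt{\frac{LFV}T}+\Lambda_T\Big\},
\]
where
\[
\Lambda_T^{\cA}=\begin{cases}\dfrac{LF}T,&q^2<\frac34,\\[10pt]\dfrac nm\cdot\dfrac{LF}T,&q^2>\frac34,\end{cases}
\qquad
\Lambda_T=\begin{cases}\dfrac{LF}T+\min\Big\{q^2\Gamma^2,\Big(\dfrac{LFq\tau\Gamma}T\Big)^{2/3}\Big\},&q^2<\frac12,\\[10pt]\dfrac{\tau LF}T+\Big(\dfrac{LF\tau\Gamma}T\Big)^{2/3},&q^2>\frac12.\end{cases}
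\]
The lower bounds in the second line of each display require $T\ge C\tau\log(2\tau)$. All other bounds hold for every $T\ge1$. For $\cR_T^{\cA}$, the constants (including $C$) depend only on $q$. For $\cR_T$, they depend only on a lower bound for $|q^2-\frac12|$, so they are uniform as $q\to0$ and as $q\to1$.
\end{Theorem}

\begin{remark}
The learning-rate range stated in Theorem~4 of \citet{li} is too wide. For fixed $q$ it permits $\gamma L$ of order $\min\{1,m^2/n\}$. Take the linear example of Section~\ref{s:linear} with $K=\eta=1$, $q^2=9/10$ and $\gamma L=0.7m/n$. It satisfies Assumption~\ref{a3} and lies in that range once $m$ and $n/m$ are large, yet $\cG_T\to\infty$. The asymptotic bound \eqref{eq:old} is unaffected.
\end{remark}

\noindent\textbf{Comparison with prior results on compressed FL.} Stale errors have a real cost, but only in terms of lower order in $T$. Control variates are therefore not needed to remove the factor $\sqrt{n/m}$. They remain useful against heterogeneity: the leading term of SCAFCOM is free of $\sigma_g$, which Theorem~\ref{th:exact} rules out for Fed-EF-SGD when $m<n$. On the other hand, the $1/T$ term in the SCAFCOM bound has order $\tau LF/T$, and below the thresholds that of Fed-EF is smaller by a factor of order $n/m$. For $m=n$ and $K=1$, Theorem~\ref{th:exact} shows that all three terms in the non-convex bound of \citet{stich20} are tight when $q^2>1/2$.

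\section{Conclusion}

We have determined the worst-case rate of Fed-EF-SGD under client sampling, with and without the discrepancy assumption. Its leading term is that of uncompressed FL. Its $1/T$ term acquires a factor $n/m$ when $q^2$ crosses $3/4$ in the first setting and $1/2$ in the second.

Several questions remain open. We do not determine the rate at the two critical values of $q$, or above them for $T<C\tau\log(2\tau)$. Our lower bounds concern Fed-EF-SGD with constant learning rates and $\eta_l\le1/(6KL)$, over the whole class in Definition~\ref{def:c}. Particular compressors such as TopK may do better.

\appendix

\section{Proof of Convergence Results}

\noindent\textbf{Notation.} Divide all updates, errors and first moments by $\eta_lK$. This replaces $\cC$ by $x\mapsto\cC(\eta_lKx)/(\eta_lK)$, which is a bijection of the $q$-deviate compressors and preserves Assumption~\ref{a3}. We keep the names $\cC$, $e_{t,i}$ and $\mathbf m_t$.

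For the analysis, let every client compute
\[
h_{t,i}=\frac1K\sum_{k=1}^Kg^{(k)}_{t,i},\qquad u_{t,i}=e_{t,i}+h_{t,i},\qquad c_{t,i}=\cC(u_{t,i}),\qquad r_{t,i}=u_{t,i}-c_{t,i}
\]
before $\cM_t$ is drawn. Active clients then set $e_{t+1,i}=r_{t,i}$. For such a family $X$, write $\bar X_t=\frac1n\sum_iX_{t,i}$ and $X_{t,\cM}=\frac1m\sum_{i\in\cM_t}X_{t,i}$. Over the draw of $\cM_t$, the vector $X_{t,\cM}$ has mean $\bar X_t$ and variance $\frac\rho{mn}\sum_i\|X_{t,i}-\bar X_t\|^2$. We have
\begin{equation}\label{eq:dyn}
\bar e_{t+1}=\bar e_t+p\,(r-e)_{t,\cM},\qquad r-e=h-c,
\end{equation}
and Fed-EF-SGD sets $\theta_{t+1}=\theta_t-\gamma c_{t,\cM}$.

Define $\langle X,X'\rangle_*=\frac1{Tn}\sum_{t\le T}\sum_i\E\langle X_{t,i},X'_{t,i}\rangle$, with norm $\ns\cdot$. A sequence without a client index is regarded as constant in $i$. By Jensen's inequality, $\ns{\bar X}$ and $\ns{X_\cM}$ are at most $\ns X$. All second moments below are finite, by induction on $t$.

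Let $\nabla_t=\nabla f(\theta_t)$ and split $h=\nabla+\zeta$, where $\zeta=b+\xi+w$ and
\[
b_{t,i}=\nabla f_i(\theta_t)-\nabla_t,\quad
\xi_{t,i}=\frac1K\sum_k\big(g^{(k)}_{t,i}-\nabla f_i(\theta^{(k)}_{t,i})\big),\quad
w_{t,i}=\frac1K\sum_k\big(\nabla f_i(\theta^{(k)}_{t,i})-\nabla f_i(\theta_t)\big).
\]
Given the rounds before $t$, the $\xi_{t,i}$ are centered and independent across clients. Each is an average of $K$ martingale differences. Hence
\begin{equation}\label{eq:noise}
\bar b=0,\qquad\ns b\le\sigma_g,\qquad\ns\xi^2\le\frac{\sigma^2}K,\qquad\ns{\bar\xi}^2\le pV,\qquad\ns{(b+\xi)_\cM}^2\le V.
\end{equation}
Finally, put $A=\ns\nabla$, $N=\ns w$ and $R=\ns r$. Note that $\cG_T=A^2$ and $\rho\Gamma^2/m\le V$. The lemmas used next are proved in Section~\ref{s:lemmas}.

\subsection{Proof of Theorem~\ref{th:sgd}: Fed-EF-SGD}

By \eqref{eq:dyn}, the virtual iterate $\tilde\theta_t=\theta_t-\frac\gamma p\bar e_t$ satisfies
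\begin{equation}\label{eq:virt}
\tilde\theta_{t+1}=\tilde\theta_t-\gamma h_{t,\cM}.
\end{equation}
Lemma~\ref{l:err} gives $\frac32L^2\ns{\tilde\theta-\theta}^2\le18(\gamma Lq\tau)^2(A^2+N^2+\Gamma^2)$. Both $\gamma L$ and $18(\gamma Lq\tau)^2$ are at most $1/20$. So Lemma~\ref{l:desc} with $y=0$ yields
\[
\tfrac12A^2\le\frac F{\gamma T}+\gamma LV+18(\gamma Lq\tau)^2\Gamma^2+\tfrac1{10}A^2+\tfrac85N^2 .
\]
By Lemma~\ref{l:drift}, $N^2\le\frac1{12}A^2+3\ell^2S^2$. Since $\frac12-\frac1{10}-\frac2{15}\ge\frac14$, the bound follows. Under Assumption~\ref{a3}, use the second part of Lemma~\ref{l:err} instead. \qed

\subsection{Proof of Theorem~\ref{th:ams}: Fed-EF-AMS}

By induction $\|e_{t,i}\|\le qG/(1-q)$. Thus $e_{t,i}$, $c_{t,i}$ and $\mathbf m_t$ have norm at most $(1+q)G/(1-q)\le H$, and every coordinate of $\hat v_t$ is at most $(\eta_lKH)^2$. Since $1-(1+s)^{-1/2}\le s/2$ for $s\ge0$, the server step is
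\[
\theta_{t+1}=\theta_t-\gamma'(\mathbf m_t+y_t),\qquad\|y_t\|\le(\eta_lK)^2H^3/(2\epsilon).
\]
Let $\tilde\theta_t=\theta_t-\frac{\gamma'}p\bar e_t-\frac{\gamma'\beta_1}{1-\beta_1}\mathbf m_{t-1}$. From $\mathbf m_t+\frac{\beta_1}{1-\beta_1}(\mathbf m_t-\mathbf m_{t-1})=c_{t,\cM}$ and \eqref{eq:dyn}, we get
\[
\tilde\theta_{t+1}=\tilde\theta_t-\gamma'(h_{t,\cM}+y_t),\qquad\|\tilde\theta_t-\theta_t\|\le\gamma'H\Big(\frac1p+\frac1{1-\beta_1}\Big).
\]
Apply Lemma~\ref{l:desc}. By Lemma~\ref{l:drift}, $D^2\le\frac1{12}A^2+3(\ell S+\ns y)^2$. The coefficient of $A^2$ on the right is then below $1/4$, and rearranging proves the theorem. \qed

\subsection{Intermediate Lemmas}\label{s:lemmas}

\begin{Lemma}[Client drift]\label{l:drift}
If $\ell\le1/6$, then $N\le\frac65\ell(A+S)$.
\end{Lemma}
\begin{proof}
Let $M=\max_{k\le K}\ns{\theta^{(k)}-\theta}$, so that $N\le LM$. Split each local gradient into $\nabla f_i(\theta_t)$, a gradient difference and a martingale difference. This gives $M\le\eta_l\big(K(A+\sigma_g)+KLM+\sqrt K\sigma\big)$, that is, $(1-\ell)LM\le\ell(A+S)$.
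\end{proof}

\begin{Lemma}[Stored errors]\label{l:err}
We have $\ns e\le R$ and $R^2\le\frac{12q^2}{\delta^2}(A^2+N^2+\Gamma^2)$. Under Assumption~\ref{a3}, also $\ns{\bar e}^2\le\frac{12q^2}{\delta^2}(A^2+N^2+24pV/\delta)$.
\end{Lemma}
\begin{proof}
We have $\E\|e_{t+1,i}\|^2=(1-p)\E\|e_{t,i}\|^2+p\,\E\|r_{t,i}\|^2$. Summing over $t$ and $i$, with $e_{1,i}=0$, gives $\ns e\le R$.

Next, $R\le q\ns u$ and $u=(e+\xi)+(\nabla+b+w)$, with $\langle e,\xi\rangle_*=0$. The inequality $(s+s')^2\le\frac2{1+q^2}s^2+\frac2\delta s'^2$ gives
\[
R^2\le\frac{2q^2}{1+q^2}\Big(R^2+\frac{\sigma^2}K\Big)+\frac{2q^2}\delta(A+\sigma_g+N)^2 .
\]
Hence $R^2\le\frac{2q^2\sigma^2}{\delta K}+\frac{4q^2}{\delta^2}(A+\sigma_g+N)^2$, which implies the bound on $R$.

For the last claim, \eqref{eq:dyn}, the sampling variance formula and convexity give
\[
\E\|\bar e_{t+1}\|^2\le(1-p)\E\|\bar e_t\|^2+p\,\E\|\bar r_t\|^2+\frac{p^2\rho}{mn}\sum_i\E\|r_{t,i}-e_{t,i}\|^2 .
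\]
Summing, $\ns{\bar e}^2\le\ns{\bar r}^2+4\rho R^2/n$. Assumption~\ref{a3} gives $\ns{\bar r}\le q\ns{\bar u}$, so as above $\ns{\bar r}^2\le\frac{2q^2}{1+q^2}(\ns{\bar e}^2+pV)+\frac{2q^2}\delta(A+N)^2$. Therefore
\[
\ns{\bar e}^2\le\frac{2q^2}\delta pV+\frac{8q^2}{\delta^2}(A^2+N^2)+\frac{8\rho}{n\delta}R^2 .
\]
If $24\rho\le n\delta$, insert the bound on $R^2$ and use $\rho\Gamma^2/n\le pV$. Otherwise $\Gamma^2\le24\rho\Gamma^2/(n\delta)\le24pV/\delta$, and the claim follows from $\ns{\bar e}\le R$.
\end{proof}

\begin{Lemma}[Descent]\label{l:desc}
Let $\tilde\theta_t$ be determined by the rounds before $t$, with $\tilde\theta_1=\theta_1$ and $\tilde\theta_{t+1}=\tilde\theta_t-\gamma'(h_{t,\cM}+y_t)$ for some $\gamma'>0$. With $D=N+\ns y$,
\[
\tfrac12A^2\le\frac F{\gamma'T}+\gamma'L(A^2+V+D^2)+\tfrac32D^2+\tfrac32L^2\ns{\tilde\theta-\theta}^2 .
\]
\end{Lemma}
\begin{proof}
Summing the smoothness inequality and using \eqref{eq:noise},
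\[
\langle\nabla f(\tilde\theta),h_\cM+y\rangle_*\le\frac F{\gamma'T}+\frac{\gamma'L}2\ns{h_\cM+y}^2\le\frac F{\gamma'T}+\gamma'L(A^2+V+D^2).
\]
The term $(b+\xi)_{t,\cM}$ is conditionally centered, so it drops out of the left side. With $E=L\ns{\tilde\theta-\theta}$, the left side is at least $A^2-AD-AE-DE\ge\frac12A^2-\frac32D^2-\frac32E^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:light}: Light Compression}

Here $\lesssim$ may depend on $\kappa$. Take $c_\kappa\le1/20$, and note that $\delta\ge1/4$. If $\gamma L\tau\le1/20$, both parts follow from Theorem~\ref{th:sgd}; for (b), use $(\gamma L\tau)^2pV/\delta\le\gamma LV/\delta^2$. So assume $\gamma L\tau>1/20$. Then
\begin{equation}\label{eq:case}
\min\{1,\gamma L\tau\}\ge1/20,\qquad p\le80\gamma L .
\end{equation}

We apply smoothness to the actual iterates, which gives $\langle\nabla,c\rangle_*\le\frac F{\gamma T}+\frac{\gamma L}2\ns{c_\cM}^2$. Define
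\[
\Pi=\langle\nabla,\nabla+e-r\rangle_*=\langle\nabla,\nabla+\bar e-\bar r\rangle_*,\qquad J=\ns{(r-e)_\cM}.
\]
Since $c=h+e-r$ and $\langle\nabla,b+\xi\rangle_*=0$, we obtain
\begin{equation}\label{eq:Pi}
\Pi\le\frac F{\gamma T}+AN+\tfrac32\gamma L(A^2+V+N^2+J^2).
\end{equation}
It remains to bound $\Pi$ from below.

\vspace{0.1in}
\noindent\textbf{Part (a).} Let $\hat u=\nabla+e$. Expanding the squares verifies the identity
\[
\Pi=\tfrac12\ns{\nabla-r}^2+\tfrac12\big(\ns{\hat u}^2-\ns e^2-\ns r^2\big).
\]
So $\Pi\ge\frac12\ns{\hat u}^2-R^2$ by Lemma~\ref{l:err}. Also $R\le q(\ns{\hat u}+\ns\zeta)$ and $q^2(1+\kappa)\le\frac12-\frac\kappa2$. Young's inequality gives
\[
\frac\kappa2\ns{\hat u}^2\le\Pi+\frac{2q^2}\kappa\ns\zeta^2 .
\]
Moreover, $A\le\ns{\hat u}+R\le2\ns{\hat u}+q\ns\zeta$. We have $\ns\zeta^2\lesssim\Gamma^2+N^2$ by \eqref{eq:noise}, and $J^2\le4R^2\lesssim A^2+N^2+q^2\Gamma^2$ by Lemma~\ref{l:err}. Combining these with \eqref{eq:Pi},
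\begin{equation}\label{eq:enda}
A^2\lesssim\frac F{\gamma T}+AN+N^2+\gamma L(A^2+V)+q^2\Gamma^2 .
\end{equation}

\noindent\textbf{Part (b).} Now let $\hat u=\nabla+\bar e$, so that $\Pi=\langle\hat u-\bar e,\hat u-\bar r\rangle_*$. We use a second identity:
\begin{equation}\label{eq:id2}
3\Pi=\ns{\tfrac32\hat u-\bar e-\bar r}^2+\big(\tfrac34\ns{\hat u}^2-\ns{\bar r}^2\big)+\langle\bar e,\bar r-\bar e\rangle_* .
\end{equation}
Squaring \eqref{eq:dyn}, taking expectations and summing over $t$ gives
\begin{equation}\label{eq:filter}
-pJ^2\le2\langle\bar e,\bar r-\bar e\rangle_*\le\ns{\bar r}^2-\ns{\bar e}^2,
\end{equation}
where the second inequality is $\ns{\bar r-\bar e}^2\ge0$. By Assumption~\ref{a3}, $\ns{\bar r}\le q(\ns{\hat u}+\ns{\bar\zeta})$, and here $q^2(1+\kappa)\le\frac34-\frac\kappa4$. Thus \eqref{eq:id2}, \eqref{eq:filter} and Young's inequality imply
\[
\frac\kappa{12}\ns{\hat u}^2\le\Pi+\frac1\kappa\ns{\bar\zeta}^2+pJ^2 .
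\]
Since $A\le\ns{\hat u}+\ns{\bar e}$, \eqref{eq:filter} also gives $A^2\lesssim\ns{\hat u}^2+\ns{\bar\zeta}^2+pJ^2$.

By \eqref{eq:noise}, $\ns{\bar\zeta}^2\le2pV+2N^2$. By the sampling variance formula, the bound $\ns{\bar r}\le\ns{\bar e}+A+\ns{\bar\zeta}$ and Lemma~\ref{l:err},
\[
J^2\le2\ns{\bar r}^2+2\ns{\bar e}^2+\frac{4\rho}mR^2\lesssim A^2+N^2+V .
\]
Combining these with \eqref{eq:Pi},
\begin{equation}\label{eq:endb}
A^2\lesssim\frac F{\gamma T}+AN+N^2+(\gamma L+p)(A^2+V).
\end{equation}

\noindent\textbf{Putting together.} In \eqref{eq:enda} and \eqref{eq:endb}, remove $AN$ by Young's inequality. Then use \eqref{eq:case} and $N^2\le3\ell^2(A^2+S^2)$. For small enough $c_\kappa$, the multiples of $A^2$ on the right are absorbed into the left side. This proves both parts. \qed

\section{Proof of Lower Bounds and the Exact Rate}

\subsection{Three Tools}

\noindent\textbf{Local steps on quadratics.} All our losses are separable. Consider a coordinate with loss $\frac\lambda2x^2+b_ix$, where $0\le\lambda\le L$, and additive gradient noise $\nu_k$ at local step $k$. Solving the local recursion gives
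\begin{equation}\label{eq:quad}
h_{t,i}=\frac1K\sum_{k=1}^K(1-\eta_l\lambda)^{K-k}(\lambda x_t+b_i+\nu_k).
\end{equation}
Since $\ell\le1/6$, each power lies in $[\frac56,1]$. Write $\tilde\lambda\in[\frac56\lambda,\lambda]$ for the coefficient of $x_t$. By continuity, $\tilde\lambda$ can be given any value in $(0,\frac56L]$.

When heterogeneity is needed, we set $b_i=\sigma_g$ for $\lfloor n/2\rfloor$ clients, $b_i=-\sigma_g$ for as many others, and $b_i=0$ for a remaining client. Then $\sum_ib_i=0$, and $|b_i|=\sigma_g$ for at least $2n/3$ clients.

\vspace{0.1in}
\noindent\textbf{A clock coordinate.} Suppose $\gamma LT\ge1$. Append a noiseless coordinate $z$ with common loss $\frac{\lambda_0}2z^2$, where $\lambda_0=1/(2\gamma T)$ and $z_1=\sqrt{F/\lambda_0}$. This adds $F/2$ to the initial gap. If the coordinate is transmitted exactly, then
\[
u^z_{t,i}=\tilde\lambda_0(1-\gamma\tilde\lambda_0)^{t-1}z_1\ge\chi:=\tfrac14\sqrt{F/(\gamma T)}\qquad(t\le T).
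\]
These values are deterministic and distinct for distinct $t$. Let $\cC_1,\dots,\cC_T$ be $q$-deviate maps that leave the $z$ coordinate unchanged. Define $\cC(u)=\cC_t(u)$ if $u^z$ equals the $t$-th value, and $\cC(u)=u$ otherwise. This single $q$-deviate map acts as $\cC_t$ in round $t$. With a clock, we may therefore let the compressor depend on $t$.

\vspace{0.1in}
\noindent\textbf{Steering the mean.} Suppose a noiseless block $x$ has common loss $\frac\lambda2\|x\|^2$, and its residual has the form $r^x_{t,i}=\beta u^x_{t,i}+\psi_{t,i}$. Put
\[
a=\gamma\tilde\lambda,\qquad Y_t=\tilde\lambda\,\E x_t,\qquad W_t=\E\bar e^x_t,\qquad\phi_t=\E\bar\psi_t .
\]
By Jensen's inequality, $\E\|\nabla f(\theta_t)\|^2\ge\|Y_t\|^2$. The server step gives $Y_{t+1}=Y_t-a\big((1-\beta)(Y_t+W_t)-\phi_t\big)$. Summing \eqref{eq:virt} gives $W_t=\frac pa(Y_t-Y_1)+p\sum_{s<t}Y_s$. Therefore
\begin{equation}\label{eq:steer}
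\phi_t=\frac{Y_{t+1}-Y_t}a+(1-\beta)\Big(Y_t+\frac pa(Y_t-Y_1)+p\sum_{s<t}Y_s\Big).
\end{equation}
This equation determines $Y_{t+1}$ from $\phi_t$ and $Y_1,\dots,Y_t$. To make $(Y_t)$ follow a target sequence, it is enough to start at the target and to realize the values $\phi_t$ that \eqref{eq:steer} assigns to it.

\subsection{Proof of Theorem~\ref{th:lower}(a) and (b): No Compression}

Take $d=1$ and $\cC(u)=u$.

For (a), let $f_i=\frac\lambda2x^2$ with exact gradients and $\lambda x_1^2=2F$. If $\lambda=\min\{L,1/(2\gamma T)\}$, then $|x_t|\ge|x_1|/2$ for $t\le T$, so $\cG_T\ge\lambda F/2$. If $\gamma L\ge3$, take $\lambda=L$. Then $|1-\gamma\tilde\lambda|\ge1$ and $\cG_T\ge2LF$.

For (b), let $f_i=\frac L2x^2+b_ix$, with independent $\mathcal N(0,\sigma^2)$ gradient noise and $x_1=0$. By \eqref{eq:quad}, $x_{t+1}=(1-a)x_t-\gamma Z_t$, where $a\in[\frac56\gamma L,\gamma L]$ and the $Z_t$ are independent and centered with variance at least $V/3$. Hence
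\[
\E x_t^2\ge\frac{\gamma^2V}3\sum_{j=0}^{t-2}(1-a)^{2j}\gtrsim\frac{\gamma^2V}a\qquad\text{for }t\ge1+1/a .
\]
For the last step, use the first summand if $a\ge1/2$ and the geometric sum otherwise. For large $C_0$, at least half of the rounds qualify. So $\cG_T\gtrsim\gamma LV$. \qed

\subsection{Proof of Theorem~\ref{th:lower}(c): Forced Oscillation}

Use coordinates $(x,y)$, started at $0$, and a clock. Let $f_i=\frac L2x^2+b_iy$, with $\mathcal N(0,\sigma^2)$ gradient noise in $y$ only. For deterministic numbers $s_t\in[-1,1]$, define the round-$t$ residual by
\[
r^x=q^2u^x+q(1-q)s_t|u^y|,\qquad r^y=q^2u^y .
\]
By the triangle inequality, $\|r\|\le q\|u\|$.

\vspace{0.1in}
\noindent\textbf{The available force.} The values $u^y_{t,i}$ do not depend on $(s_t)$. Condition on client $i$ having been active $j$ times before round $t$, and put $\vartheta=1-q^{2(j+1)}$. Then $u^y_{t,i}$ is Gaussian with mean $b_i\vartheta/\delta$ and variance
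\[
\frac{\sigma^2}K\cdot\frac{1-q^{4(j+1)}}{1-q^4}\ge\frac{\sigma^2\vartheta^2}{2K\delta}.
\]
Its absolute mean is therefore $\gtrsim\frac\vartheta\delta(|b_i|+\sigma\sqrt{\delta/K})$. Since $j$ is binomial, $\E\vartheta=1-q^2(1-1/\tau)^{t-1}$. This is at least $1/2$ for $t\ge t_0$, where $t_0=1$ if $q^2\le1/2$ and $t_0=1+\lceil\tau\rceil$ otherwise. Thus $\frac1n\sum_i\E|u^y_{t,i}|\gtrsim\Gamma/\delta$ for $t\ge t_0$.

We have $1-q\ge\delta/2$. So for $t\ge t_0$, a choice of $s_t$ realizes any $\phi_t$ with $|\phi_t|\le c_0q\Gamma$, where $c_0>0$ is absolute.

\vspace{0.1in}
\noindent\textbf{The target.} Let $\omega=a+1/\tau\le4$ and $P=\lceil1/\omega\rceil\le5/\omega$. Take $Y_t=0$ for $t\le t_0$, and
\[
Y_t=Y\sin\frac{\pi(t-t_0)}{2P}\quad(t\ge t_0),\qquad Y=\frac{c_0q\Gamma a}{13\omega}.
\]
Then $|Y_{t+1}-Y_t|\le2\omega Y$ and $|\sum_{s<t}Y_s|\le2PY\le10Y/\omega$. With $\beta=q^2$, equation \eqref{eq:steer} asks for $\phi_t=0$ when $t<t_0$, and afterwards for
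\[
|\phi_t|\le Y\Big(\frac{2\omega}a+1+\frac1{a\tau}+\frac{10}{\omega\tau}\Big)\le\frac{13\omega Y}a=c_0q\Gamma .
\]
So the target is realized. For large $C_0$ we have $t_0+2P\le T/2$. The squared sine has average $1/2$ over any $2P$ consecutive rounds. Hence $\cG_T\ge Y^2/4\gtrsim q^2\Gamma^2\min\{1,\gamma L\tau\}^2$. \qed

\subsection{Proof of Theorem~\ref{th:lower}(d): A Linear Compressor for $q^2>3/4$}\label{s:linear}

By part (a), we may assume $\gamma L\le3$ here and in Section~\ref{s:nonlinear}.

Identify $\mathbb R^2$ with $\mathbb C$. Take $f_i=\frac\lambda2|x|^2$ with exact gradients and $\lambda|x_1|^2=2F$, and let $\cC(u)=\alpha u$. If $|1-\alpha|\le q$, this map satisfies Definition~\ref{def:c} and Assumption~\ref{a3}. The means obey
\[
Y_{t+1}=Y_t-a\alpha(Y_t+W_t),\qquad W_{t+1}=W_t+p(1-\alpha)Y_t-p\alpha W_t,\qquad W_1=0 .
\]
The eigenvalues of this system are $1+\mu$ and $1+\mu'$, where $\mu,\mu'$ are the roots of $X^2+(a+p)\alpha X+ap\alpha$. We choose $a$ and $\mu$, and set
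\[
\alpha=-\frac{\mu^2}{(a+p)\mu+ap}.
\]
\begin{itemize}
\item If $q^2\ge9/10$, take $a=7/\tau$, $\mu=(1+4\mathrm i)/\tau$ and $\varepsilon=1$. Then
\[
\alpha=\frac{\delta(15-8\mathrm i)}{8+7\delta+(4+28\delta)\mathrm i},\qquad1-|1-\alpha|^2=\delta\,\frac{176-527\delta}{80+336\delta+833\delta^2}.
\]
The last fraction is at least $1$ for $\delta\le1/10$, so $|1-\alpha|\le q$.
\item If $\frac34+\kappa\le q^2<9/10$, take $a=p$ and $\mu=p(\varepsilon+\mathrm i/\sqrt2)$. Then $\alpha$ depends only on $\varepsilon$. At $\varepsilon=0$ it equals $(1-\sqrt2\,\mathrm i)/6$, for which $|1-\alpha|^2=3/4$. By continuity, some $\varepsilon=\varepsilon(\kappa)\in(0,\frac12]$ gives $|1-\alpha|\le q$.
\end{itemize}
In both cases $1/\tau\le a\le\min\{1,10/\tau\}$, so a suitable $\lambda\le L$ exists when $C_\kappa\ge12$. Also $\operatorname{Re}\mu\ge\varepsilon/\tau$, $|\mu|\le1$, $\operatorname{Re}\alpha\ge0$ and $|\alpha|\le2$. As $\mu'=-(a+p)\alpha-\mu$, we have $|1+\mu'|\le6$.

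By the Cayley--Hamilton theorem and $Y_2=(1-a\alpha)Y_1$,
\[
Y_{t+1}-(1+\mu')Y_t=(1+\mu)^{t-1}(\mu+p\alpha)Y_1 .
\]
Hence $|Y_T|+6|Y_{T-1}|\ge\frac\varepsilon\tau(1+\frac\varepsilon\tau)^{T-2}|Y_1|$. Since $|Y_1|^2\ge\tilde\lambda F=aF/\gamma\ge LF/(3\tau)$, we get
\[
\cG_T\gtrsim\frac{\varepsilon^2LF}{T\tau^3}\exp(\varepsilon T/\tau).
\]
For large $C_\kappa$, this gives $\cG_T\ge LF$ whenever $T\ge C_\kappa\tau\log(2\tau)$. It proves the claim on $\cW_T^{\cA}$, and the claim on $\cW_T$ when $q^2\ge9/10$. \qed

\subsection{Proof of Theorem~\ref{th:lower}(d): A Nonlinear Compressor for $q^2>1/2$}\label{s:nonlinear}

It remains to treat $\frac12+\kappa\le q^2<9/10$, where $1/\tau\le p\le10/\tau$. We make the mean gradient turn through new directions. Most stored errors are then almost orthogonal to the current update, which leaves room to withhold that update.

\vspace{0.1in}
\noindent\textbf{The instance.} Set
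\[
\varepsilon=\frac{\sqrt2q-1}{22}<\frac1{50},\qquad a=\frac{7p}{\varepsilon^4},\qquad B=\lfloor\varepsilon^3/p\rfloor .
\]
Note that $\varepsilon$ is bounded below in terms of $\kappa$. If $C_\kappa\ge84/\varepsilon^4$, then $a\le\frac56\gamma L$, so $a=\gamma\tilde\lambda$ for some $\lambda\le L$. Since $a\le3$, we have $p\le\varepsilon^3$, and so $\varepsilon^3/2\le pB\le\varepsilon^3$.

Use a clock and a block $x$ with common loss $\frac\lambda2\|x\|^2$ and exact gradients. Let $\mathbf e_0,\dots,\mathbf e_{T+2}$ be an orthonormal basis of this block. For $t=jB+k\le T+1$ with $0\le k<B$, define the unit vector
\[
\mathbf n_t=\cos\Big(\frac{\pi k}{2B}\Big)\mathbf e_j+\sin\Big(\frac{\pi k}{2B}\Big)\mathbf e_{j+1}.
\]
Then $\|\mathbf n_{t+1}-\mathbf n_t\|\le2/B$. Each basis vector occurs in at most $2B$ of the $\mathbf n_t$. By Cauchy--Schwarz and duality, for all vectors $v$ and scalars $\alpha_t$,
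\begin{equation}\label{eq:bessel}
\sum_t\langle v,\mathbf n_t\rangle^2\le2B\|v\|^2,\qquad\Big\|\sum_t\alpha_t\mathbf n_t\Big\|^2\le2B\sum_t\alpha_t^2 .
\end{equation}

\noindent\textbf{The target.} Let $Y_t=R_t\mathbf n_t$ with $R_t=\varepsilon\chi(1+\varepsilon p)^{t-1}$, and start at $x_1=Y_1/\tilde\lambda$. The block adds at most $R_1^2/\tilde\lambda=\varepsilon^2F/(16aT)\le F/2$ to the initial gap.

Let $\phi_t$ be given by \eqref{eq:steer} with $\beta=0$. We have
\[
\frac{\|Y_{t+1}-Y_t\|+p\|Y_t-Y_1\|}a\le\frac{\varepsilon p+2/B+2p}a\,R_t\le\varepsilon R_t .
\]
Also $\sum_{s<t}R_s^2\le R_t^2/(2\varepsilon p)$, so \eqref{eq:bessel} gives $p\|\sum_{s<t}Y_s\|\le R_t\sqrt{pB/\varepsilon}\le\varepsilon R_t$. With $\hat\phi_t=\phi_t/\|\phi_t\|$, it follows that
\begin{equation}\label{eq:phi}
\|\phi_t-R_t\mathbf n_t\|\le2\varepsilon R_t,\qquad\|\hat\phi_t-\mathbf n_t\|\le4\varepsilon .
\end{equation}

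\noindent\textbf{The compressor.} The number $U_t=\frac1n\sum_i\E\|u_{t,i}\|$ is positive and depends only on the compressors of earlier rounds. Define the round-$t$ residual recursively by
\[
r^x=\frac{\|u\|}{U_t}\,\phi_t,\qquad r^z=0 .
\]
Its mean is $\phi_t$, so the target is realized. By \eqref{eq:phi}, this compressor is $q$-deviate provided that
\begin{equation}\label{eq:need}
qU_t\ge(1+2\varepsilon)R_t .
\end{equation}
We verify \eqref{eq:need} in three steps.

\vspace{0.1in}
\noindent\emph{Step 1: the stored errors are large.} Let $E_t=\frac1n\sum_i\E\|e_{t,i}\|$. Then $E_1=0$ and $E_{t+1}=(1-p)E_t+p\|\phi_t\|$. By \eqref{eq:phi} and a geometric sum,
\[
E_t\ge(1-2\varepsilon)\frac{R_t-(1-p)^{t-1}R_1}{1+\varepsilon}\ge(1-3\varepsilon)(R_t-R_1).
\]
Since $R_1=\varepsilon\chi$, this yields
\begin{equation}\label{eq:large}
\sqrt{E_t^2+\chi^2}\ge\frac{E_t+\varepsilon\chi}{1+\varepsilon}\ge(1-4\varepsilon)R_t .
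\end{equation}

\noindent\emph{Step 2: they are almost orthogonal to the update.} Fix a sample path. All clients have the same update $h_t$. If client $i$ was last active in round $s(i)<t$, then $e_{t,i}$ is a multiple of $\hat\phi_{s(i)}$. Put $\omega_i=|\langle h_t,\hat\phi_{s(i)}\rangle|$, and $\omega_i=0$ for a client that has never been active. At most $m$ clients share a value of $s(i)$. So \eqref{eq:phi}, Cauchy--Schwarz and \eqref{eq:bessel} give
\[
\frac1n\sum_i\omega_i\le4\varepsilon\|h_t\|+\Big(p\sum_s\langle h_t,\mathbf n_s\rangle^2\Big)^{1/2}\le\big(4\varepsilon+\sqrt{2pB}\big)\|h_t\|\le5\varepsilon\|h_t\| .
\]
Let $Q_i=(\|e_{t,i}\|^2+\|h_t\|^2)^{1/2}$. Then $\|u_{t,i}\|^2\ge Q_i(Q_i-2\omega_i)$, which implies $\|u_{t,i}\|\ge Q_i-2\omega_i$. As $Q_i\ge\|h_t\|$,
\[
\frac1n\sum_i\|u_{t,i}\|\ge(1-10\varepsilon)\,\frac1n\sum_iQ_i .
\]

\noindent\emph{Step 3: take expectations.} We have $\E h_t^x=Y_t$ and $h_t^z\ge\chi$. Jensen's inequality and \eqref{eq:large} give
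\[
U_t\ge(1-10\varepsilon)\sqrt{E_t^2+\chi^2+R_t^2}\ge\sqrt2\,(1-14\varepsilon)R_t .
\]
Since $\sqrt2q=1+22\varepsilon$ and $14\sqrt2q\le20$, inequality \eqref{eq:need} follows.

\vspace{0.1in}
The instance is therefore admissible. Using $\gamma L\le3$ and $p\ge1/\tau$,
\[
\cG_T\ge\frac{R_T^2}T\ge\frac{\varepsilon^2LF}{48T^2}\exp\big(\varepsilon(T-1)/\tau\big).
\]
For large $C_\kappa$, this is at least $LF$ whenever $T\ge C_\kappa\tau\log(2\tau)$. \qed

\subsection{Proof of Theorem~\ref{th:exact}: The Exact Rate}

Constants may now depend on $q$ as stated in the theorem.

\vspace{0.1in}
\noindent\textbf{Upper bounds.} Smoothness gives $\|\nabla_1\|^2\le2LF$, and so $A\le\sqrt{2LF}+\gamma LT\ns c$. By Lemmas~\ref{l:drift} and~\ref{l:err}, $\ns c\le\ns h+2R\lesssim(A+S)/\delta$ for every instance. Letting $\eta\to0$ shows that $\cR_T^{\cA}\le\cR_T\le2LF$.

For the other bounds, fix $\gamma$ and let $\eta_l\to0$, which removes the term $\ell^2S^2$. Put
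\[
\gamma_1=\sqrt{\frac F{LVT}},\qquad\gamma_2=\Big(\frac F{T(Lq\tau\Gamma)^2}\Big)^{1/3},
\]
with the value $+\infty$ if a denominator vanishes.
\begin{itemize}
\item For $\cR_T^{\cA}$ with $q^2<3/4$, apply Theorem~\ref{th:light}(b) with $\gamma=\min\{c_\kappa/L,\gamma_1\}$.
\item For $\cR_T^{\cA}$ with $q^2>3/4$, apply the second bound of Theorem~\ref{th:sgd} with $\gamma=\min\{1/(20L\tau),\gamma_1\}$. Its last term is then $\lesssim\gamma LV/\delta^2$.
\item For $\cR_T$ with $q^2<1/2$, apply Theorem~\ref{th:light}(a) with the better of $\gamma=\min\{c_\kappa/L,\gamma_1\}$ and $\gamma=\min\{c_\kappa/L,\gamma_1,\gamma_2\}$.
\item For $\cR_T$ with $q^2>1/2$, apply the first bound of Theorem~\ref{th:sgd} with $\gamma=\min\{1/(20L\tau),\gamma_1,\gamma_2\}$.
\end{itemize}

\noindent\textbf{Lower bounds.} Fix learning rates with $\ell\le1/6$. If $\gamma L\notin[C_0/T,3]$, Theorem~\ref{th:lower}(a) gives a bound of order $LF$. Above the relevant threshold, Theorem~\ref{th:lower}(d) does the same if $\gamma L\ge C_\kappa/\tau$.

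In all remaining cases, parts (a)--(c) of that theorem give
\[
\cW_T^{\cA}\gtrsim\frac F{\gamma T}+\gamma LV,\qquad\cW_T\gtrsim\frac F{\gamma T}+\gamma LV+\min\{q^2\Gamma^2,(\gamma Lq\tau\Gamma)^2\}.
\]
Here $F/(\gamma T)\ge LF/(3T)$, and above the threshold $F/(\gamma T)\ge\tau LF/(C_\kappa T)$. Finally, the weighted AM--GM inequality gives
\[
\frac F{\gamma T}+\gamma LV\ge\sqrt{\frac{LFV}T},\qquad\frac F{\gamma T}+(\gamma Lq\tau\Gamma)^2\ge\Big(\frac{LFq\tau\Gamma}T\Big)^{2/3}.
\]
These bounds do not depend on the learning rates, and together they give every term in the theorem. \qed

\end{document}
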